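Claude

*Autonomous unpublished manuscript*

UDC 519.853.6

# QUADRATIC CONVERGENCE IN DEGENERATE UNCONSTRAINED OPTIMIZATION WITH A NUMBER OF EVALUATIONS SUBPOLYNOMIAL IN THE MULTIPLICITY

We construct a locally R-quadratically convergent method for finding a degenerate minimum point of finite multiplicity $\mu$ of a $C^\infty$ function of $n$ variables. The kernel of the Hessian matrix may have any dimension. An iteration uses at most $n^2(2\log\mu)^{C\sqrt{\log\mu}}=n^2\mu^{o(1)}$ exact function values and no derivatives. The method depends on finitely many rational parameters of the problem. For a unique interior minimum point on a cube, a search over these parameters gives the same asymptotic cost when only a bound for $\mu$ is known. We also show that a bound polynomial in $n$ and $\log\mu$ is impossible: for large $\mu$ and $n\ge(\log\mu)^{1/3}$, every deterministic method with derivatives of a fixed order needs $2^{(\log\mu)^{1/3}/3}$ evaluations per doubling of the number of correct digits on some analytic problem. All results are asymptotic and assume exact arithmetic.

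**1. Introduction.** Newton's method loses its quadratic convergence at a minimum point with a singular Hessian matrix. Higher-order derivatives can restore fast convergence [2], but they are expensive. Zadachyn and Bebiya [1] reduce this expense by applying a fourth-order method only on the kernel of the Hessian matrix, and Newton's method on its complement. They find this effective for a one-dimensional kernel. For larger kernels their adaptive method falls back on steepest descent. This leaves the question of how much fast convergence must cost when both the kernel and the order of the minimum are arbitrary.

Under fourth-order growth, gradient steps can give nearly linear convergence along a ravine [3]. Taylor models give superlinear convergence when their order reaches the order of growth [4]. For equations, Schröder's method [5] handles any multiplicity in one variable, and special methods exist for a one-dimensional kernel [6, 7]. For an arbitrary kernel, quadratic convergence is restored by deflation [8, 9]. The best published cost bounds known to us in terms of the multiplicity $\mu$ are polynomial in $\mu$ [10, 11]. Even for polynomials of degree four, $\mu$ can be exponential in $n$.

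Our aim is to show that the dependence on $\mu$ can be made smaller than every power. For a $C^\infty$ function and finite $\mu$, we obtain local R-quadratic convergence with $n^2(2\log\mu)^{C\sqrt{\log\mu}}$ exact function values per iteration. For polynomials of fixed degree with finite $\mu$, this is subexponential in $n$. The same bound holds for singular solutions of square systems of equations.

The method repeats the splitting of the space along a chain of nested ravines. A point of each ravine is found from a polylogarithmic number of points of the preceding one. The equations of a ravine involve derivatives of very high order. These can be recovered from few samples, because all the lower Taylor coefficients are small. Finally, a chain of $\ell$ ravines forces $\log\mu$ to be at least of order $\ell^2$.

Several ideas come from earlier work. Locating a degenerate minimum by the vanishing of a derivative is the principle of deflation, and it appears in equation (39) of [1]. Our ravines and weights are modeled on maximal contact, Catlin's multitype and weighted centers [12–14], with weights restricted to powers of two. The sampling formula is a form of Richardson extrapolation. The lower bound uses a resisting oracle [15, 16] and Kergin interpolation [17, 18].

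Section 2 presents the method. Subsections 2.1 and 2.2 construct the ravines, Subsection 2.3 gives the algorithms, and Subsection 2.4 analyzes their rate and cost. Section 3 removes the need to know the parameters. Section 4 proves the lower bound.

**2. Combined method.** We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is $C^\infty$ near a local minimum point $x^*$. Put $f^*=f(x^*)$ and $k=\dim\operatorname{Ker}f^{(2)}(x^*)$. We assume that $k\ge1$ and that, near $x^*$,

$$f(x)-f^*\ge m_0\|x-x^*\|^p,\qquad m_0>0. \tag{2}$$

The *multiplicity* (Milnor number) of $x^*$ is

$$\mu=\dim\mathbb R[[x-x^*]]/(\partial_1f,\dots,\partial_nf).$$

For analytic $f$, it is finite exactly when $x^*$ is an isolated critical point in $\mathbb C^n$.

If $\mu<\infty$, then

$$2^k\le\mu,\qquad\text{and (2) holds with } p=\mu+1. \tag{3}$$

Indeed, eliminating $n-k$ variables from $f^{(1)}=0$ leaves $k$ equations of order at least two, and the multiplicity is at least the product of the orders [19, Section 12.4]. Moreover, an ideal of codimension $\mu$ contains all monomials of degree $\mu$, so $\|x-x^*\|^\mu=O(\|f^{(1)}(x)\|)$. Following the steepest descent curve from $x$ for the length $\|x-x^*\|/2$ gives (2).

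Logarithms are binary, and $C$ denotes absolute constants. Constants in $O(\cdot)$ may depend on $f$, on all fixed parameters, and on the bounds for arguments called bounded. The symbol $[t^l]\psi$ denotes the coefficient of $t^l$ in the Taylor series of $\psi$ at $t=0$. A sequence converges *R-quadratically* if its $i$th error is $O(\gamma^{2^i})$ for some $\gamma\in(0,1)$.

**2.1. Probes.** Fix $u^*\in\mathbb R^d$, $d\ge0$. A *probe of degree* $D$, where $D\ge2$ is an integer, is a function $\Phi(u,t,c)=\tilde\Phi(u,t,tc)$ such that $\tilde\Phi$ is smooth near $(u^*,0,0)$ and

$$\Phi(u,t,c)=O\big((\|u-u^*\|+|t|)^D\big)\quad\text{for bounded } c. \tag{4}$$

Here $t$ is a scalar and $c$ is a possibly empty vector of parameters. The *size* of the probe at a scale $h>0$ is

$$M(u,h)=h^D+\sum_{l<D}h^l\max_{\|c\|\le1}\big|[t^l]\Phi(u,t,c)\big|.$$

**Lemma 2.1.** *As $u\to u^*$ and $h\to0$, the following estimates hold:*

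(a) *$\Phi$ and $\partial\Phi/\partial c$ are $O(M(u,h))$ for $t=O(h)$ and bounded $c$;*

(b) *$M(u,h)=O\big(h^D+\max\{|\Phi(u,t,c)|:\ h/4\le t\le h,\ \|c\|\le1\}\big)$.*

**Proof.** The Taylor polynomial of $\Phi$ of degree $D-1$ in $t$ is a polynomial of bounded degree in $(t/h,c)$. The remainder and its $c$-derivative are $O(h^D)$. Both claims follow from the equivalence of norms on a finite-dimensional space of polynomials. The lemma is proved.

We call a probe *small at* $(u,h)$ if $M(u,h)=O(h^D)$. This property persists when $h$ increases, since $M/h^D$ is nonincreasing in $h$. By (4) and (b), it holds whenever $u-u^*=O(h)$.

**2.2. Construction of the ravines.** We define levels $j=0,1,\dots$. Level $j$ has a vector $u_j$ formed by $d_j$ of the coordinates of $x$, and a finite ordered list of probes in $u_j$. Their base point $u_j^*$ is the corresponding part of $x^*$.

For level 0, split the coordinates as $x=(y_0,u_0)$, with $d_0=k$, so that $f_{y_0y_0}(x^*)$ is positive definite. Let $y_0=g_0(u_0)$ be the local solution of $f_{y_0}=0$, and put

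$$Z_0=g_0,\qquad\varphi(u_0)=f(g_0(u_0),u_0)-f^*.$$

The only probe of level 0 is $\varphi$, with degree 2.

Suppose that level $j-1$ is constructed and $d=d_{j-1}>0$. Write $w=u_{j-1}$, and let $\Phi_\alpha$ be its probes, with degrees $D_\alpha$ and sizes $M_\alpha$. We construct subspaces

$$\mathbb R^d=V_1\supsetneq V_2\supsetneq\dots\supsetneq V_{q+1}.$$

Given $V_s$, let $\Pi_s^*$ be the orthogonal projector onto it, and consider

$$\Phi_\alpha(w^*+t\Pi_s^*v+t^2a,\ t^2,\ c),\qquad v,a\in\mathbb R^d. \tag{5}$$

If (5) is $O(t^{2D_\alpha})$ for all $\alpha,v,a,c$, we stop and put $q=s-1$. By (4), this happens at the latest when $V_s=\{0\}$.

Otherwise, let $\alpha_s$ be the *first* index for which this estimate fails. For this index, (5) equals $t^{E_s}P_s(v,a,c)+O(t^{E_s+1})$ with a nonzero polynomial $P_s$. By (4),

$$2\le E_s<2D_{\alpha_s},\qquad P_s(0,a,c)\equiv0.$$

Thus the part of $P_s$ of highest degree in $a$ depends on $v$. Differentiation in $a$ lowers this degree. Hence there are rational $v_s,c_s$ for which some component of $\partial_vP_s(v_s,\cdot,c_s)$ lies outside the span of the components of $\partial_aP_s(v_s,\cdot,c_s)$. Since $P_s$ depends on $v$ only through $\Pi_s^*v$, the subspace

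$$V_{s+1}=\big\{\xi\in V_s:\ \partial_vP_s(v_s,\cdot,c_s)\,\xi+\partial_aP_s(v_s,\cdot,c_s)\,b\equiv0\ \text{ for some } b\in\mathbb R^d\big\} \tag{6}$$

is a proper subspace of $V_s$. Choose rational points $a_{s,1},\dots,a_{s,2d}$ such that a linear combination of the $2d$ partial derivatives in (6) vanishes identically if it vanishes at these points.

Next we express these objects by equations. Let $\Pi$ be any $d\times d$ matrix, and let $\nu=(\nu',\nu'')$ be zero or a coordinate vector of $\mathbb R^d\times\mathbb R^d$. Put

$$\psi_{s,i,\nu}(t)=\Phi_{\alpha_s}\big(w+t\Pi(v_s+t\nu')+t^2(a_{s,i}+t\nu''),\ t^2,\ c_s\big), \tag{7}$$

$$\Psi_{s,i}(w,\Pi)=[t^{E_s-1}]\psi_{s,i,0},\qquad G_s(w,\Pi)=\Big([t^{E_s+1}](\psi_{s,i,\nu}-\psi_{s,i,0})\Big)_{i,\ \nu\ne0}.$$

At $(w^*,\Pi_s^*)$ we have $\Psi_{s,i}=0$, and the $i$th row of $G_s$ is the gradient of $P_s$ in $(v,a)$ at $(v_s,a_{s,i},c_s)$. Therefore $V_{s+1}$ consists of the $\xi$-parts of the solutions of

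$$G_s\binom{\xi}{b}=0,\qquad\xi-\Pi_s^*\xi=0.$$

To compute $\Pi_{s+1}^*$ from this system, fix a maximal nonzero minor and find a basis of solutions by Cramer's rule. Then select a maximal independent set of their $\xi$-parts and form the projector onto its span. With these choices fixed, we obtain a rational map $R_s$ with rational coefficients. It is regular at the base point, and $\Pi_{s+1}^*=R_s(\Pi_s^*,G_s(w^*,\Pi_s^*))$.

For $w$ near $w^*$, define smooth matrix functions by

$$\Pi_1=I,\qquad\Pi_{s+1}=R_s\big(\Pi_s,G_s(w,\Pi_s)\big),\quad s=1,\dots,q. \tag{8}$$

Let $\Psi(w)$ be the vector of all $\Psi_{s,i}(w,\Pi_s(w))$.

**Lemma 2.2.** *The kernel of $\Psi^{(1)}(w^*)$ is contained in $V_{q+1}$.*

**Proof.** Let $\xi$ belong to the kernel, and suppose that $\xi\in V_s$. Put $b=\big(\Pi_s^{(1)}(w^*)[\xi]\big)v_s$. The derivative of the first argument of $\Phi_{\alpha_s}$ in $\psi_{s,i,0}$ in the direction $\xi$ is $\xi+tb$. In (5), this corresponds to varying $v$ by $\xi/t$ and $a$ by $b/t$. Taking the coefficient of $t^{E_s-1}$, we get

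$$\partial_vP_s(v_s,a_{s,i},c_s)\,\xi+\partial_aP_s(v_s,a_{s,i},c_s)\,b=0\quad\text{for all } i.$$

Hence $\xi\in V_{s+1}$. Induction on $s$ proves the lemma.

If $q\ge1$, we call level $j$ *active*. Select a maximal set of components of $\Psi$ with independent differentials at $w^*$. It is nonempty by Lemma 2.2. Split the coordinates as $w=(y_j,u_j)$ so that the Jacobian matrix of these components in $y_j$ is nonsingular. Consider the system

$$\Psi_{s,i}(w,\Pi_s)=0\ \text{ for the selected }(s,i),\qquad\Pi_{s+1}-R_s\big(\Pi_s,G_s(w,\Pi_s)\big)=0\ \text{ for } s\le q \tag{9}$$

in the unknown $z=(y_j,\Pi_2,\dots,\Pi_{q+1})$, with the parameter $u=u_j$. Eliminating the matrices shows that its Jacobian matrix in $z$ is nonsingular. It therefore has a smooth local solution

$$Z_j(u)=\big(g_j(u),\Pi_2(u),\dots,\Pi_{q+1}(u)\big).$$

The map $X(u)=(g_j(u),u)$ parametrizes the $j$th *ravine*. By Lemma 2.2, its tangent space at $w^*$ lies in $V_{q+1}$.

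If $q=0$, the level is *idle*. In this case $u_j=w$, the map $X$ is the identity, and $Z_j$ is empty.

In both cases, the list of level $j$ begins with

$$\Phi_{0,\alpha}(u,t,(v,c))=\Phi_\alpha(X(u)+tv,\ t,\ c) \tag{10}$$

for all $\alpha$ in their order, with degrees $D_\alpha$. It continues with

$$\Phi_{s,\alpha}(u,t,(v,a,c))=\Phi_\alpha(X(u)+t\Pi_s(u)v+t^2a,\ t^2,\ c), \tag{11}$$

ordered first by $s=1,\dots,q+1$ and then by $\alpha$. For $s\le q$ we take only $\alpha\le\alpha_s$, and for $s=q+1$ we take all $\alpha$. The degree of (11) is $E_s$ if $s\le q$ and $\alpha=\alpha_s$, and is $2D_\alpha$ otherwise.

**Lemma 2.3.** *The functions* (10) *and* (11) *are probes. Their sizes satisfy*

$$M_\alpha(w,h)=O(M_{0,\alpha}(u,h))\quad\text{if } w=X(u)+O(h), \tag{12}$$

$$M_\alpha(w,h^2)=O(M_{s,\alpha}(u,h))\quad\text{if } w=X(u)+h\Pi_s(u)v+O(h^2)\text{ with bounded } v. \tag{13}$$

**Proof.** Both functions have the required form, and (4) for (10) is immediate.

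Let $D\le2D_\alpha$ be the degree of (11), and put $h=\|u-u^*\|+|t|$. The ravine is tangent to a subspace of $V_s$, and $\Pi_s(u)=\Pi_s^*+O(h)$. Therefore the first argument in (11) has the form $w=w^*+h\Pi_s^*v'+O(h^2)$ with bounded $v'$. For each $t'\in[h/2,h]$, this point equals $w^*+t'\Pi_s^*v''+t'^2a''$ with bounded $v'',a''$. The order of (5) gives $\Phi_\alpha(w,t'^2,c)=O(h^D)$. By Lemma 2.1(b), $M_\alpha(w,h^2)=O(h^D)$, and (4) follows from Lemma 2.1(a).

Similarly, if $w$ is as in (13) and $t'\in[h/2,h]$, then $\Phi_\alpha(w,t'^2,c)$ is a value of $\Phi_{s,\alpha}(u,t',\cdot)$ at bounded parameters. Parts (a) and (b) of Lemma 2.1 give (13). The proof of (12) is the same. The lemma is proved.

**Lemma 2.4.** *The construction reaches $d_J=0$ at a level $J\le\log p$. The number $\ell$ of active levels satisfies $1\le\ell\le\min(k,\log p)$. If $\mu<\infty$, then*

$$\mu\ge2^{\ell(\ell-1)/2}\ell^{-\ell},\qquad\text{and hence}\qquad\ell\le C\sqrt{\log\mu}. \tag{14}$$

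**Proof.** The last probe of level $j$ has degree $2^{j+1}$. At $t=0$ it equals the restriction of $f-f^*$ to a smooth graph over $u_j$ through $x^*$. If $d_j>0$, then (2) and (4) give $2^{j+1}\le p$. Each active level decreases $d_j$. This proves the first two claims.

The functions $\zeta_j=y_j-g_j(u_j)$, for $j=0$ and for the active levels, form local coordinates. Assign the weight $1/2$ to the components of $\zeta_0$ and the weight $2^{-j}$ to those of $\zeta_j$, $j\ge1$.

Unfold the last probe of level $J$ by (11). At each level put $v=0$ and take $a=(a_j,0)$ in the direction of $y_j$. The result is the value of $\varphi$ at $\zeta_j=t^{2^{J-j+1}}a_j$, and it is $O(t^{2^{J+1}})$. Also $f-f^*-\varphi=O(\|\zeta_0\|^2)$. Thus

$$\text{every monomial in the Taylor series of } f-f^*\text{ has weight at least }1. \tag{15}$$

It follows that the partial derivatives in $\zeta$ contain only monomials of weight at least $1/2$. The monomials of smaller weight are therefore independent modulo the ideal defining $\mu$, which does not depend on the coordinates.

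Choose one variable from each active level. The $s$th of them has weight at most $2^{-s}$. Every product in which its exponent is less than $2^{s-1}/\ell$, for each $s$, has weight less than $1/2$. There are at least $\prod_{s\le\ell}(2^{s-1}/\ell)$ such products. The lemma is proved.

**2.3. Algorithms.** Put $z_j^*=Z_j(u_j^*)$ and $z^*=(z_0^*,\dots,z_J^*)$. This vector consists of the coordinates of $x^*$ and the entries of the projectors. The method stores an approximation $\hat z$ of $z^*$ and an error bound $r$.

Its *parameters* are the integers, index sets and rational vectors chosen above. Algorithms 1 and 2 call each other, and both have access to $\hat z$ and $r$. The numbers called exponents below are positive rationals that do not depend on $r$.

---

**Algorithm 1. Computation of a point of a ravine**

**Input:** level $j$; point $u$; exponents $(\tau,\rho,B)$ with $\tau\le\min(1,\rho)$ and $B\ge4$.

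1. **If** level $j$ is idle, **then** return the empty vector.
2. Set $z=\hat z_j$. Let $e$ be the largest number of the form $2^{-i}B\rho$ that does not exceed $\tau$.
3. **While** $e<B\rho$: update $z$ by one Newton step with the difference step $r^e$, and double $e$.
   - For $j=0$, the equation is $f_{y_0}=0$. Its left side and Jacobian matrix are computed by central differences of $f$.
   - For $j>0$, the system is (9), and its Jacobian matrix is computed by forward differences. For each function $\psi$ of the form (7), the coefficients $[t^{E_s\pm1}]\psi$ are obtained as follows.
     - Put $\sigma'=\min(e/2,\rho)/(1+1/\ell)$, $h=r^{\sigma'}$ and $N=\lceil(1+1/\ell)B\rceil+1$.
     - Put $L=\{0\}\cup\{l\ge1:\ E_s-N\ell<l<E_s+N\}$.
     - Compute $\psi(t)+f^*$ at $t=h,2h,\dots,|L|h$ by Algorithm 2 at level $j-1$, with the exponents $(\tau/8,\sigma',2\sigma',N\sigma')$.
     - Interpolate these values by a polynomial in the monomials $t^l$, $l\in L$, and take its coefficients of $t^{E_s\pm1}$.

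**Output:** $z$.

---

**Algorithm 2. Evaluation of a probe**

**Input:** a probe of level $j$; its arguments; exponents $(\tau,\rho,\sigma,\lambda)$ with $\tau\le\min(1,\rho)$ and $\rho\le\sigma\le2\rho$.

1. Compute an approximation of $Z_j(u)$ by Algorithm 1 with $(\tau,\rho,4+\lambda/\rho)$. Denote the resulting quantities by $\tilde y,\tilde X,\tilde\Pi_s$.
2. **If** $j=0$, **then** return $f(\tilde y,u)$.
3. **If** the probe is (10), **then** apply Algorithm 2 to $\Phi_\alpha(\tilde X+tv,t,c)$ with $(\tau,\rho,\sigma,\lambda)$.
4. **If** the probe is (11), **then** apply Algorithm 2 to $\Phi_\alpha(\tilde X+t\tilde\Pi_sv+t^2a,t^2,c)$ with $(\tau,\sigma,2\sigma,\lambda)$.

**Output:** an approximation of the value of the probe plus $f^*$.

---

**Algorithm 3. One iteration of the combined method**

**Input:** $\hat z$, $r$.

**For** $j=J,\dots,0$: compute $z_j^+$ by Algorithm 1 with $(1,1,4)$, at the point $u$ formed by the coordinates $y_{j+1}^+,\dots,y_J^+$ already found.

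**Output:** $z^+$ and the new error bound $r^2$.

---

The value $f^*$ need not be known, since it affects only the constant term of the interpolating polynomial.

**2.4. Analysis of the convergence rate and the cost.** In the next lemma $r\to0$, and the estimates are uniform over all inputs that satisfy the hypotheses with given constants.

**Lemma 2.5.** *Suppose that $\|\hat z-z^*\|\le r$, that $u-u_j^*=O(r^\tau)$, and that all probes of level $j$ are small at $(u,r^\rho)$. Then:*

(i) *Algorithm 1 returns $Z_j(u)+O(r^{B\rho})$.*

(ii) *Let $\Phi$ be a probe of level $j$ with size $M$, and let all probes preceding it be small at $(u,r^\sigma)$. If $t$ is a fixed positive multiple of $r^\sigma$ and the parameters are bounded, then Algorithm 2 returns $\Phi+f^*+O(r^\lambda M(u,r^\sigma))$.*

Note that (ii) does not require $\Phi$ itself to be small at $(u,r^\sigma)$. This is why $\alpha_s$ was chosen as the first failing index.

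**Proof.** Consider a smooth nonsingular system and a point with error $O(r^e)$. If the residual is known within $O(r^{2e})$ and the Jacobian matrix within $O(r^e)$, a Newton step leaves the error $O(r^{2e})$. The initial error in Algorithm 1 is $O(r^\tau)=O(r^e)$.

For $j=0$, central differences have the required accuracy. This gives (i). It also gives (ii), because $4\rho+\lambda\ge2\sigma+\lambda$ and $M(u,r^\sigma)\ge r^{2\sigma}$. Now let $j>0$ and assume the lemma for level $j-1$.

*Proof of* (i). Suppose the level is active. It suffices to show that the coefficients $[t^{E_s\pm1}]\psi$ are computed within $O(r^{2e})$ at any $z=Z_j(u)+O(r^e)$. Indeed, (9) depends smoothly on these coefficients, and forward differences then have the error $O(r^e)$.

Write $E=E_s$ and $\bar h=r^{\min(e/2,\rho)}=h^{1+1/\ell}$. For small $t\ge\bar h/2$, the error in $z$ is $O(t^2)$. Hence the first argument in (7) has the form

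$$w(t)=X(u)+t\Pi_s(u)v_s+O(t^2). \tag{16}$$

Thus $\psi(t)$ is a value of $\Phi_{s,\alpha_s}(u,t,\cdot)$ at bounded parameters. This probe is small at $(u,\bar h)$, so $\psi=O(\bar h^E)$ on $[\bar h/2,\bar h]$. As in Lemma 2.1, this gives $[t^l]\psi=O(\bar h^{E-l})$ for $l<E$. Consequently,

$$h^l\,[t^l]\psi=O\big(h^{E+(E-l)/\ell}\big),\qquad l<E.$$

The terms with $l\le E-N\ell$ are therefore $O(h^{E+N})$, and so is the Taylor remainder of order $E+N$. At the sample points,

$$\psi(t)=\sum_{l\in L}t^l\,[t^l]\psi+O(h^{E+N}). \tag{17}$$

Next we check the calls of Algorithm 2. Let $w=w(t)$ at a sample point. All probes of level $j$ are small at $(u,h)$. By (12) and (16), all probes of level $j-1$ are small at $(w,h)$. By (13), those preceding $\Phi_{\alpha_s}$ are small at $(w,h^2)$, and $M_{\alpha_s}(w,h^2)=O(h^E)$. Since $e>\tau/2$, we have $\sigma'\ge\tau/8$ and $w-w^*=O(r^{\tau/8})$. By (ii) at level $j-1$, the samples have errors $O(h^{E+N})$.

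The matrix $(i^l)$, with $1\le i\le|L|$ and $l\in L$, is independent of $r$. It is nonsingular by Descartes' rule of signs. Since $E\pm1\in L\setminus\{0\}$, it follows from (17) that both coefficients are recovered within $O(h^{N-1})$. Finally,

$$(N-1)\sigma'\ge B\min(e/2,\rho)\ge2e,$$

because $B\ge4$ and $2e\le B\rho$. This proves (i).

*Proof of* (ii). By (i), $\tilde X$ and $\tilde\Pi_s$ have errors $O(r^{\lambda+2\sigma})$. Their use amounts to changing $v$ in (10), or $a$ in (11), by $O(r^\lambda)$. By Lemma 2.1(a), the value of the probe changes by $O(r^\lambda M(u,r^\sigma))$.

Let $w$ be the point passed to level $j-1$. Then $w-w^*=O(r^\tau)$.

- For the probe (10), estimate (12) shows that all $\Phi_\beta$ are small at $(w,r^\rho)$, and those with $\beta<\alpha$ are small at $(w,r^\sigma)$.
- The probe (11) is preceded by all $\Phi_{0,\beta}$, and by $\Phi_{s,\beta}$ with $\beta<\alpha$. The latter have degrees $2D_\beta$. By (12) and (13), all $\Phi_\beta$ are small at $(w,r^\sigma)$, and those with $\beta<\alpha$ are small at $(w,r^{2\sigma})$.

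In both cases the induction hypothesis applies. By (12) or (13), the error of the recursive call is $O(r^\lambda M(u,r^\sigma))$. The lemma is proved.

**Theorem 2.1.** *Let $f$ be $C^\infty$ near $x^*$, let $k\ge1$, and let* (2) *hold. Choose the parameters as in Subsection 2.2. Then there is $r_0>0$ such that, whenever $\|\hat z-z^*\|\le r$ and $0<r\le r_0$, Algorithm 3 is well defined and*

$$\|z^+-z^*\|\le r^2.$$

*It uses at most $n^2(Ck^8\log p)^{\ell+1}$ values of $f$, where $\ell\le\min(k,\log p)$.*

**Proof.** We argue downward from $j=J$, where $u$ is empty. If $u-u_j^*=O(r^4)$, then all probes of level $j$ are small at $(u,r)$. Lemma 2.5 gives $z_j^+=Z_j(u)+O(r^4)=z_j^*+O(r^4)$. Hence $\|z^+-z^*\|=O(r^4)$, which is at most $r^2$ for small $r$.

Consider a chain of nested calls. Algorithm 1 calls Algorithm 2 at most $\ell$ times along the chain. Each such call divides $\tau$ by 8, and the next value of $B$ is at most $N+4\le(1+1/\ell)B+6$. The recursive calls within Algorithm 2 keep $\tau$ and do not increase $\lambda/\rho$. Moreover, $\rho$ at most doubles from one level to the next. Therefore all calls satisfy

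$$\tau\ge8^{-\ell},\qquad\rho\le2^J\le p,\qquad B\le(1+1/\ell)^\ell(4+6\ell)\le30\ell.$$

Thus Algorithm 1 makes at most $C\log p$ Newton steps, and $|L|\le C\ell^2\le Ck^2$.

At an active level, $z$ has at most $2k^3$ entries, and one evaluation of (9) involves at most $6k^3$ functions (7). Let $W_j$ be the largest number of values of $f$ used by a call of either algorithm at level $j$. Then $W_0\le Cn^2\log p$. At an idle level $W_j\le W_{j-1}$, and at an active level $W_j\le Ck^8(\log p)W_{j-1}$. Summing over the $\ell+1$ nontrivial calls in Algorithm 3 gives the bound. The theorem is proved.

**Theorem 2.2** (cost in terms of the multiplicity)**.** *Let $x^*$ be a degenerate local minimum point of finite multiplicity $\mu$ of a $C^\infty$ function of $n$ variables. With the parameters and the initial data of Theorem 2.1, the iterations of Algorithm 3 converge R-quadratically. Whatever the dimension of the kernel, each iteration uses at most*

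$$Q(n,\mu)=n^2(2\log\mu)^{C\sqrt{\log\mu}} \tag{18}$$

*values of $f$.*

**Proof.** By (3) and (14), we have $k\le\log\mu$, $p\le2\mu$ and $\ell\le C\sqrt{\log\mu}$. Substitute these bounds into Theorem 2.1. The theorem is proved.

**Corollary 2.1.** *If $f$ is a polynomial of degree at most $d$, where $d\ge4$, and $\mu<\infty$, then an iteration uses at most $2^{C\sqrt{n\log d}\,\log(n\log d)}$ values.*

This follows from Bézout's inequality $\mu\le(d-1)^n$.

**Corollary 2.2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be $C^\infty$ near a zero $x^*$ with $2\le\mu_F=\dim\mathbb R[[x-x^*]]/(F_1,\dots,F_n)<\infty$. The method applied to $f=\|F\|^2$, with the parameters and the initial data of Theorem 2.1, converges R-quadratically and uses at most $Q(n,\mu_F)$ values of $F$ per iteration.*

**Proof.** The kernels of $f^{(2)}(x^*)$ and $F^{(1)}(x^*)$ coincide. The argument for (3) gives $2^k\le\mu_F$ and $\|x-x^*\|^{\mu_F}=O(\|F(x)\|)$, so (2) holds with $p=2\mu_F$. The terms of lowest weight in a sum of real squares cannot cancel. By (15), each $F_i$ therefore contains only monomials of weight at least $1/2$. The count in Lemma 2.4 now proves (14) for $\mu_F$, and Theorem 2.1 applies.

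**3. A version that does not require the parameters.** Let $U=[-1,1]^n$. Denote by $\mathcal F(n,\mu)$ the class of functions that are $C^\infty$ near $U$ and attain their minimum on $U$ at a single point $x^*$, which is interior, degenerate and of multiplicity at most $\mu$.

A deterministic method queries points of $U$. Each query may depend on all earlier answers. An answer contains the value of $f$ and possibly some derivatives. Let $\mathcal N(f,\varepsilon)$ be the number of queries up to the first one within the distance $\varepsilon$ of $x^*$. The ratio $\mathcal N(f,\varepsilon)/\log\log(1/\varepsilon)$ measures the cost of doubling the number of correct digits.

**Lemma 3.1.** *Consider countably many deterministic procedures, each generating points $x^{(0)},x^{(1)},\dots$ with at most $Q$ queries per point. There is one method with the following property. If $f\in\mathcal F(n,\mu)$ and at least one procedure converges R-quadratically to $x^*$, then*

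$$\mathcal N(f,\varepsilon)\le(Q+2)\log\log(1/\varepsilon)+O(1).$$

**Proof.** Fix a dense sequence $\xi_1,\xi_2,\dots$ in $U$. Enumerate the triples consisting of a procedure, a rational $\gamma\in(0,1)$, and an index $i_0$ with $r_{i_0}\le1/2$, where $r_i=\gamma^{2^i}$. Run the current procedure, and for $i\ge i_0$ test the inequalities

$$\|x^{(i+1)}-x^{(i)}\|\le2r_i,\qquad f(x^{(i)})\le\min_{l\le i}f(\xi_l)+r_i.$$

This takes two additional queries per point. Pass to the next triple if a test fails, an operation is undefined, or a point leaves $U$.

A procedure that converges R-quadratically to $x^*$ passes all tests for suitable $\gamma$ and $i_0$. Hence some triple is never abandoned. By the first test, its points converge with errors at most $4r_i$. By the second test, their limit minimizes $f$ on $U$, so it equals $x^*$. The earlier triples use finitely many queries. The lemma is proved.

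**Theorem 3.1.** *For given $n$ and $\mu$, there is a deterministic method that uses only exact function values and satisfies, for every $f\in\mathcal F(n,\mu)$,*

$$\mathcal N(f,\varepsilon)\le(Q(n,\mu)+2)\log\log(1/\varepsilon)+O(1).$$

*The additive constant depends on $f$.*

**Proof.** Apply Lemma 3.1 to Algorithm 3 with all rational initial data and all parameters for which it uses at most $Q(n,\mu)$ values. This family is countable. By Theorem 2.2, it contains an R-quadratically convergent procedure, whose queries lie in $U$ when the initial $r$ is small. The theorem is proved.

**4. Lower bound for the cost.** Fix an integer $m\ge1$ and put

$$N=2^m,\quad T=2^m-1,\quad s=(N+1)T,\quad K=s+2=4^m+1,$$

$$F(z)=\sum_{i=1}^mz_i^{q_i},\qquad q_i=2K^{2i}.$$

The hard function will be $F$ in unknown analytic coordinates. In this section the constants in $O(\cdot)$ depend only on $m$.

For $t=0,\dots,T$, write $t=\sum_{i=1}^m\beta_i2^{i-1}$ with $\beta_i\in\{0,1\}$. For small $\varepsilon>0$, define

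$$b_i=\beta_i+\dots+\beta_m,\qquad\delta_i=4^{-t}\varepsilon^{K^{b_i}},\qquad S_t=\{z:\ |z_i|\le\delta_i\text{ for all } i\}.$$

Note that $\delta_1\le\dots\le\delta_m\le\varepsilon$.

**Lemma 4.1.** *Let $\varepsilon$ be sufficiently small and let $t<T$. For any set of at most $T$ points of $\mathbb R^m$, there is a smooth map $\Theta:\mathbb R^m\to\mathbb R^m$ such that:*

(a) *$\Theta$ is the identity outside $[-\varepsilon,\varepsilon]^m$, and $\|\Theta-\mathrm{id}\|_{C^s}=O(\varepsilon^2)$;*

(b) *$F\circ\Theta=F$ outside $S_t$;*

(c) *$\Theta$ maps none of the given points into $S_{t+1}$.*

**Proof.** Let $j$ be the least index with $\beta_j=0$, and put $\eta=\varepsilon^{K^{b_j+1}}$. Up to constant factors, $\eta$ equals $\delta_j^K$, and $\delta_i$ equals $\delta_j^{K^{j-i}}$ for $i<j$. The half-sides of $S_{t+1}$ are at most $\eta$ for $i\le j$, and equal $\delta_i/4$ for $i>j$.

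Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals 1 on $[-1/2,1/2]$. Put

$$\kappa(z)=\prod_{i\le j}\chi(z_i/\delta_j)\prod_{i>j}\chi(z_i/\delta_i).$$

For $\sigma\in\{0,3\eta,\dots,3T\eta\}$, let $\Theta_j=z_j-\sigma\kappa$, and let $\Theta_i=z_i$ for $i>j$. Then

$$\|\Theta_j-z_j\|_{C^s}=O(\delta_j^{K-s})=O(\delta_j^2).$$

We compensate for the change $\Delta=\Theta_j^{q_j}-z_j^{q_j}$ by means of the variables with $i<j$. Put

$$\pi_i=\big(1-\chi(z_i/\delta_i)\big)\prod_{i<l<j}\chi(z_l/\delta_l),\qquad\Theta_i=z_i\big(1-\pi_i\Delta z_i^{-q_i}\big)^{1/q_i}.$$

On the support of $\pi_i$ we have $|z_i|\ge\delta_i/2$. Each differentiation costs at most a factor $O(1/\delta_i)$. Hence

$$\|\pi_i\Delta z_i^{-q_i}\|_{C^s}=O\big(\delta_j^{q_j}\delta_i^{-q_i-s}\big)=O(\delta_j^2),$$

because $K^{j-i}(q_i+s)\le2q_j/K\le q_j/2$. Thus $\Theta$ is smooth and $\|\Theta-\mathrm{id}\|_{C^s}=O(\delta_j^2)$. It is the identity off the support of $\kappa$. This proves (a).

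Next,

$$F\circ\Theta-F=\Delta\Big(1-\sum_{i<j}\pi_i\Big)=\Delta\prod_{i<j}\chi(z_i/\delta_i).$$

This function vanishes outside $S_t$, which proves (b).

If $\Theta(z)\in S_{t+1}$, then $|z_i|\le\eta+O(\delta_j^2)\le\delta_j/2$ for $i\le j$, and $|z_i|\le\delta_i/4$ for $i>j$. So $\kappa(z)=1$ and $|z_j-\sigma|\le\eta$. Each given point therefore excludes at most one of the $T+1$ values of $\sigma$. A remaining value gives (c). The lemma is proved.

To obtain an analytic function, we use Kergin interpolation [17, 18]. Let $g$ be smooth on a cube containing the nodes $\xi_0,\dots,\xi_{s-1}$, and let $\Sigma_l$ be the standard $l$-simplex. The polynomial

$$P(x)=\sum_{l=0}^{s-1}\int_{\Sigma_l}g^{(l)}\Big(\sum_{i=0}^l\theta_i\xi_i\Big)[x-\xi_0,\dots,x-\xi_{l-1}]\,d\theta \tag{19}$$

has the same derivatives as $g$ up to order $N$ at every node that is repeated at least $N+1$ times. By (19), its coefficients are $O(\|g\|_{C^s})$, uniformly in the nodes.

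**Theorem 4.1.** *Let $\mu\ge256$, $m=\lfloor\frac12(\log\mu)^{1/3}\rfloor$ and $n\ge m$. For every deterministic method whose queries return the value and the derivatives of orders at most $2^m$, there is an analytic $f\in\mathcal F(n,\mu)$ such that*

$$\liminf_{\varepsilon\to0}\frac{\mathcal N(f,\varepsilon)}{\log\log(1/\varepsilon)}\ge\frac{2^m-1}{(m+3)(2m+1)}. \tag{20}$$

*For large $\mu$, the right side exceeds $2^{(\log\mu)^{1/3}/3}$.*

**Proof.** We may take $n=m$, since adding squares of further variables changes neither the multiplicity nor the available information. We may also assume that the method makes infinitely many queries. We answer them in phases of $T$ queries each.

Let $\mathbb D=\{x\in\mathbb C^m:\|x\|_\infty\le2\}$. At the beginning of each phase we have a real polynomial map $H$ and a small number $\omega>0$ with three properties:

- $\|H-\mathrm{id}\|_\infty\le1/(4m)$ on $\mathbb D$;
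- all earlier answers agree with $F\circ H$;
- the earlier queries $\xi$ satisfy

$$\prod_\xi\Big(\frac{\|H(\xi)\|_\infty^2}{36m}\Big)^{N+1}\ge\omega. \tag{21}$$

Initially $H=\mathrm{id}$ and $\omega=\omega_0$. Cauchy's estimate gives $\|H^{(1)}-I\|_\infty\le1/4$ on $U$. Hence $H$ changes distances in $U$ by a factor of at most 2 in the maximum norm. By the contraction principle, it has a unique zero $a$ in $U$, and this zero is interior. Each factor in (21) is at most 1, so $\|H(\xi)\|_\infty\ge18\omega$ at every earlier query.

*Answering the queries.* Put $\varepsilon=\omega^{s+1}$ and $H_0=H$. When the query $\xi_{t+1}$ of this phase arrives, apply Lemma 4.1 to the points $H_t(\xi_1),\dots,H_t(\xi_{t+1})$. Put $H_{t+1}=\Theta\circ H_t$ and answer according to $F\circ H_{t+1}$.

By (c) at the preceding step, the points $H_t(\xi_l)$ with $l\le t$ lie outside the closed box $S_t$. By (b), their answers remain valid. The queries of earlier phases are unaffected by (a). At the end of the phase,

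$$\|H_T-H\|_{C^s(U)}=O(\varepsilon^2),\qquad\|H_T(\xi_l)\|_\infty>4^{-T}\varepsilon^{K^m},\quad l=1,\dots,T. \tag{22}$$

*Returning to a polynomial map.* Taking the product over the queries of earlier phases, put

$$V(x)=\prod_\xi\Big(\frac1{9m}\sum_{i=1}^m\big(x_i-(\xi)_i\big)^2\Big)^{N+1}.$$

Then $|V|\le1$ on $\mathbb D$, so the derivatives of $V$ up to order $s$ are $O(1)$ on $U$. By (21), $V(a)\ge\omega$. The support of $H_T-H$ lies within the distance $2\varepsilon$ of $a$ in the maximum norm. There $V\ge\omega/2$, and the derivatives of $1/V$ up to order $s$ are $O(\omega^{-s-1})$. Therefore the map $g=(H_T-H)/V$, extended by zero, satisfies $\|g\|_{C^s(U)}=O(\varepsilon)$.

Let $P$ be its interpolant (19) at the $T$ new queries, each repeated $N+1$ times. Put $H^+=H+VP$. Up to order $N$, this map agrees with $H_T$ at the new queries and with $H$ at the earlier ones. Moreover, $H^+-H=O(\varepsilon)$ on $\mathbb D$.

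By (22), the product in (21) for $H^+$ is at least a positive constant times $\omega^{1+2K^ms(s+1)}$. For small $\omega$, it is therefore at least $\omega^\Gamma$, where $\Gamma=K^{m+3}$. So after $l$ phases we can take $\omega_l=\omega_0^{\Gamma^l}$. If $\omega_0$ is small, the sum of all corrections is less than $1/(4m)$ on $\mathbb D$, and the construction continues indefinitely.

*Passing to the limit.* The maps converge uniformly on $\mathbb D$ to a map $H_\infty$, which is analytic near $U$. All answers agree with $f=F\circ H_\infty$. The only minimum point of $f$ in $U$ is the zero $x^*$ of $H_\infty$. It is interior and degenerate, and its multiplicity is $\prod_i(q_i-1)$. Since $\log K\le2m+1$, the logarithm of this product is at most

$$m+m(m+1)(2m+1)\le8m^3\le\log\mu.$$

Thus $f\in\mathcal F(m,\mu)$.

The first $lT$ queries satisfy $\|\xi-x^*\|\ge\|H_\infty(\xi)\|_\infty/2>\omega_l$. Hence $\mathcal N(f,\omega_l)>lT$. Since $\log\log(1/\omega_l)=l\log\Gamma+O(1)$ and $\mathcal N$ is monotone, the lower limit in (20) is at least $T/\log\Gamma$. The theorem is proved.

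By Lemma 3.1, the right side of (20), decreased by 2, also bounds from below the number of queries per iteration of any locally R-quadratically convergent deterministic method for these analytic problems. This remains true if the method is supplied with finitely many problem-dependent rational parameters.

**5. Conclusion.** At a degenerate minimum point of finite multiplicity $\mu$ of a $C^\infty$ function, R-quadratic convergence is attainable with $n^2\mu^{o(1)}$ function values per iteration, for a kernel of any dimension. For large $\mu$ and $n\ge(\log\mu)^{1/3}$, the optimal worst-case cost of doubling the number of correct digits by a deterministic method lies between

$$2^{(\log\mu)^{1/3}/3}\qquad\text{and}\qquad n^2\,2^{C(\log\mu)^{1/2}\log\log\mu}.$$

We have not closed the gap between the exponents $1/3$ and $1/2$.

These results concern the number of evaluations in exact arithmetic. We give no estimate for the radius $r_0$ or for the length of the search in Section 3, and the method has not been tested numerically. A practical implementation would need high working precision and a direct way to identify the parameters.
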